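\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Privacy for Confidential Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Average consensus lets a network compute the mean of values that its nodes may wish to keep secret. Ruan, Gao, and Wang gave an encrypted consensus protocol for undirected networks and showed that one legitimate neighbor suffices to hide a node's initial state from an honest-but-curious adversary. We give a shorter proof in their model, which has exact real arithmetic, ideal encryption, and unrestricted real weights in the first iteration. The original proof writes down alternative weights for a three-node network, to be checked by substitution. Ours uses conservation of the sum of the states and needs no formula for any weight. It applies directly to every graph and every execution: even if all nodes other than the target and one neighbor collude, every real number, with at most one exception per edge touching that pair, remains a possible initial state of the target. This bound is sharp when the adversary also sees all later states. As in the original theorem, the guarantee concerns which values are possible, not how likely they are.
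\end{abstract}

\section{Introduction}

Many tasks in distributed estimation and control reduce to averaging numbers held by the nodes of a network \cite{OFM}. In the usual algorithm, each node repeatedly announces its state and moves toward the states of its neighbors. Its first announcement therefore gives away its input.

Several remedies are known. Differentially private algorithms add independent noise and accept an error in the average \cite{HMD}. Other algorithms add noise that cancels over time \cite{MH,MM} or across the network \cite{AKL,GKC}. Ruan, Gao, and Wang \cite{RGW} instead split each coupling weight into two secret factors and evaluate the interaction under homomorphic encryption. Their main result \cite[Theorem 3]{RGW} says that a curious node, Eve, cannot confine the initial state of her neighbor Alice to any bounded range, provided that Alice has a neighbor Bob who does not collude with Eve.

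The workshop version of that work \cite{RAW} argues by counting equations and unknowns, which does not address ranges. The proof in \cite{RGW} constructs a second execution that looks the same to Eve. It takes the network to be the triangle Alice--Bob--Eve, moves part of Bob's initial state to Alice, and replaces four weight factors by explicit rational expressions. The substitution that verifies the construction is left to the reader. Lists of alternative weights are also used for state decomposition \cite{Wang} and for directed graphs \cite{GW18}. For protocols with additive masks, a shorter argument is available: one shifts the mask on the Alice--Bob edge (see \cite{ML} for a recent instance). That argument uses first messages that do not depend on the states, so it does not apply as it stands to the protocol of \cite{RGW}.

This paper proves the theorem of \cite{RGW}, in the same real-valued model with ideal encryption, without computing any weights. Alice and Bob repeat their old first messages to everybody else, which fixes $N-2$ of the $N$ next states. Bob's message to Alice is used to fix her next state. Conservation of the sum then fixes his.

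The strategy of shifting value between Alice and Bob, so that two executions merge after one step, comes from \cite{RGW} (see also \cite[Remark 3]{Wang}). Granting the adversary all later states follows \cite{GKC}, and isolating one pair from the rest of the network appears in \cite[Lemma 2]{GW22}. Recovering a last share from a known sum is standard in additive secret sharing. What we add is the following: 1) a proof with no weight formulas, no substitution, and no reduction to three nodes; 2) coverage, by the same proof, of coalitions and of the degenerate executions on which the formulas of \cite{RGW} are undefined; and 3) a bound on the number of values an adversary can exclude, which is sharp if she sees the later states.

Sec.~\ref{sec:background} and Sec.~\ref{sec:protocol} describe the model. Sec.~\ref{sec:convergence} recalls why the protocol converges; the privacy proof does not depend on it. That proof is in Sec.~\ref{sec:privacy}. Sec.~\ref{sec:extensions} treats other forms of consensus, and Sec.~\ref{sec:conclusion} concludes.

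\section{Background}\label{sec:background}

\subsection{Average Consensus}

The network is a connected undirected simple graph on $N\geq 2$ nodes. Node $i$ has neighbor set $N_i$ and state $x_i[k]\in\mathbb{R}$ at iteration $k$, and $\Delta=\max_i|N_i|$. Given a step size $\varepsilon>0$ and symmetric weights $a^{(k)}_{ij}=a^{(k)}_{ji}$, the states evolve by
\begin{equation}\label{eq:consensus}
x_i[k+1]=x_i[k]+\varepsilon\sum_{j\in N_i}a^{(k)}_{ij}\big(x_j[k]-x_i[k]\big).
\end{equation}
Each edge contributes opposite terms to its two endpoints. Hence, whatever the weights are,
\begin{equation}\label{eq:sum}
\sum_i x_i[k+1]=\sum_i x_i[k].
\end{equation}
The goal is for the state vector $\mathbf{x}[k]$ to approach $\alpha\mathbf{1}$, where $\alpha=\frac1N\sum_i x_i[0]$.

\subsection{Homomorphic Encryption}

An additively homomorphic cryptosystem, such as Paillier's \cite{Paillier}, allows one to add encrypted numbers and to multiply them by a known number. So if node $i$ sends $-x_i$ encrypted under its own key, node $j$ can return an encryption of $a(x_j-x_i)$ for a factor $a$ of its choice. As in the proof of \cite[Theorem 3]{RGW}, we treat this exchange as ideal: the arithmetic is exact over $\mathbb{R}$, node $i$ learns only the decrypted answer, and node $j$ learns nothing.

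\section{Confidential Interaction Protocol}\label{sec:protocol}

We now state the protocol of \cite{RGW}. At iteration $k$, each node $j$ picks a secret factor $a^{(k)}_{j\to i}$ for each neighbor $i$. Through the encrypted exchange, it delivers to $i$ the \emph{message}
\begin{equation}\label{eq:message}
m_{j\to i}[k]=a^{(k)}_{j\to i}\big(x_j[k]-x_i[k]\big).
\end{equation}
Node $i$ multiplies the incoming messages by its own factors and updates:
\begin{equation}\label{eq:update}
x_i[k+1]=x_i[k]+\varepsilon\sum_{j\in N_i}a^{(k)}_{i\to j}\,m_{j\to i}[k].
\end{equation}
This is (\ref{eq:consensus}) with $a^{(k)}_{ij}=a^{(k)}_{i\to j}a^{(k)}_{j\to i}$, so (\ref{eq:sum}) holds.

At $k=0$, every real number is an admissible factor. For $k\geq1$, the factors lie in a fixed interval $[a_{\min},a_{\max}]$ with $0<a_{\min}\leq a_{\max}<1/\sqrt{\varepsilon\Delta}$. An \emph{execution} is specified by an initial vector in $\mathbb{R}^N$ and a choice of admissible factors. The nodes draw their factors at random, but the distribution plays no role below.

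\section{Theoretical Analysis of Convergence}\label{sec:convergence}

For completeness, we recover \cite[Theorems 1 and 2]{RGW} by the classical contraction argument for stochastic matrices \cite{Seneta}.

\begin{theorem}\label{thm:convergence}
Let $\eta=\min\{1-\varepsilon\Delta a_{\max}^2,\ \varepsilon a_{\min}^2\}$ and $\gamma=(1-\eta^{N-1})^{1/(N-1)}\in(0,1)$. For every execution there is a constant $C$ such that $\|\mathbf{x}[k]-\alpha\mathbf{1}\|\leq C\gamma^k$ for all $k$.
\end{theorem}

\textit{Proof}: Put $\mathbf{z}[k]=\mathbf{x}[k]-\alpha\mathbf{1}$ and let $k\geq1$. By (\ref{eq:consensus}), $z_i[k+1]$ is a convex combination of the $z_j[k]$ with $j\in N_i\cup\{i\}$, and each coefficient is at least $\eta$. Any two nodes are within distance $N-1$, so $z_i[k+N-1]$ is a convex combination of all the $z_j[k]$, with coefficients at least $\eta^{N-1}$. Since $\sum_j z_j[k]=0$ by (\ref{eq:sum}), we may subtract $\eta^{N-1}$ from every coefficient. This gives
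\[
\|\mathbf{z}[k+N-1]\|_\infty\leq(1-N\eta^{N-1})\,\|\mathbf{z}[k]\|_\infty .
\]
The factor on the right is at most $\gamma^{N-1}$. Thus $\gamma^{-k}\|\mathbf{z}[k]\|_\infty$ never exceeds its maximum over $0\leq k\leq N-1$.
\hfill$\blacksquare$

\section{Analysis of Privacy}\label{sec:privacy}

\subsection{Privacy Guarantees}

An honest-but-curious adversary is a set of nodes that obey the protocol and pool what they see. It may know the graph and all protocol parameters. Node $j$ sees its own states, its own factors, and its incoming messages:
\[
I_j=\big(x_j[k],\ a^{(k)}_{j\to i},\ m_{i\to j}[k]\big)_{i\in N_j,\ k\geq0}.
\]
These data determine the weighted differences $a^{(k)}_{j\to i}m_{i\to j}[k]$, so they include everything that \cite{RGW} gives to Eve. A node outside the adversary is called \emph{legitimate}.

Privacy in \cite[Definition 1]{RGW} means that the adversary can deduce no range for the initial state. We spell this out as follows, using bars for the quantities of a second execution.

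\begin{definition}\label{def:privacy}
Given an execution, a number $s$ is a \emph{possible initial state} of node $A$ if some execution has $\bar x_A[0]=s$ and $\bar I_j=I_j$ for every node $j$ of the adversary. The privacy of $A$ is preserved if, for every execution, the set of possible initial states is unbounded above and below.
\end{definition}

The next theorem contains \cite[Theorem 3]{RGW}, which is the case of a single curious neighbor of Alice.

\begin{theorem}\label{thm:privacy}
Let Alice ($A$) and Bob ($B$) be adjacent nodes, and fix any execution of the protocol in Sec.~\ref{sec:protocol}. For every real $s$, with at most $|N_A|+|N_B|-1$ exceptions, there is an execution with $\bar x_A[0]=s$ and
\begin{equation}\label{eq:goal}
\bar I_j=I_j\quad(j\neq A,B),\qquad
\bar{\mathbf{x}}[k]=\mathbf{x}[k]\quad(k\geq1).
\end{equation}
In particular, Alice's privacy is preserved against every honest-but-curious adversary that contains neither Alice nor Bob.
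\end{theorem}

\textit{Proof}: Start Alice at $s$ and Bob at $x_A[0]+x_B[0]-s$, which keeps the sum of the states. Apart from this, we change only the factors that these two nodes use at $k=0$.

Across each of the $|N_A|+|N_B|-1$ edges touching Alice or Bob, the difference of the new initial states is a nonconstant affine function of $s$. Discard the one value of $s$ at which it vanishes. For any remaining $s$, (\ref{eq:message}) shows that Alice and Bob can make each first message they send equal to any real number, by choosing the corresponding factor.

\begin{enumerate}
\item Let them send their original first messages to all nodes $j\neq A,B$. Each such node then has its original state, factors, and incoming messages at $k=0$. So $\bar x_j[1]=x_j[1]$.

\item Set $\bar a^{(0)}_{A\to B}=1$. Bob's message to Alice is still free, and it enters her update (\ref{eq:update}) with coefficient $\varepsilon\neq0$. Choose it so that $\bar x_A[1]=x_A[1]$.

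\item The vectors $\bar{\mathbf{x}}[1]$ and $\mathbf{x}[1]$ now agree at every node other than Bob, and they have the same sum by (\ref{eq:sum}). So they are equal.
\end{enumerate}
The later factors were not changed, so the executions coincide from $k=1$ on. Together with step 1, this gives (\ref{eq:goal}).
\hfill$\blacksquare$

\begin{remark}
On the triangle Alice--Bob--Eve, the three discarded values are exactly the zeros of the denominators that depend on $\bar x_A[0]$ in \cite[Eq.~(26)]{RGW}. Thus we obtain every value that the original construction provides. That construction also divides by $a^{(0)}_{B\to A}(x_B[0]-x_A[0])$, which may vanish in Theorem~\ref{thm:privacy}. Where both constructions are defined, they give the same execution up to the splitting of the Alice--Bob weight into two factors. The saving is that this execution no longer has to be computed and checked.
\end{remark}

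\begin{remark}
A legitimate neighbor is necessary, as observed in \cite[Theorem 4]{RGW}. If all of Alice's neighbors collude, they know every increment of $x_A[k]$ by (\ref{eq:consensus}). By Theorem~\ref{thm:convergence} they also learn its limit, and hence $x_A[0]$.
\end{remark}

\subsection{Necessity of the Exceptional Values}

The proof in \cite{RGW} asserts indistinguishability for all alternative values. Taken literally, this is slightly too strong: if Eve ($E$) obtains a nonzero weighted difference from Alice at $k=0$, she knows that $x_A[0]\neq x_E[0]$. Excluding one point does not affect privacy in the sense of Definition~\ref{def:privacy}. For the stronger conclusion (\ref{eq:goal}), all of our exceptions are typically needed.

\begin{proposition}\label{prop:sharp}
In Theorem~\ref{thm:privacy}, suppose that $x_A[0]\neq x_B[0]$, that $\varepsilon a^{(0)}_{AB}\neq\frac12$, and that all first messages from Alice and Bob to other nodes are nonzero. Put $\sigma=x_A[0]+x_B[0]$. Then an execution with $\bar x_A[0]=s$ satisfying (\ref{eq:goal}) exists if and only if $s$ is none of
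\begin{equation}\label{eq:exceptions}
\begin{gathered}
\sigma/2,\qquad x_j[0]\quad(j\in N_A\setminus\{B\}),\\
\sigma-x_j[0]\quad(j\in N_B\setminus\{A\}).
\end{gathered}
\end{equation}
\end{proposition}

\textit{Proof}: These are the values discarded in the proof of Theorem~\ref{thm:privacy}, so every other $s$ is attained. Conversely, (\ref{eq:goal}) and (\ref{eq:sum}) force $\bar x_B[0]=\sigma-s$. A nonzero message requires different states at the two ends of its edge, which excludes the second and third families in (\ref{eq:exceptions}).

Suppose that $s=\sigma/2$. Then the Alice--Bob edge contributes nothing to the first update of the new execution. Each other edge at Alice contributes the same as before, because its contribution is the negative of a term determined by some $I_j$ with $j\neq A,B$. So $\bar x_A[1]=x_A[1]$ reads
\[
\sigma/2=x_A[0]+\varepsilon a^{(0)}_{AB}\big(x_B[0]-x_A[0]\big).
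\]
Equivalently, $(\frac12-\varepsilon a^{(0)}_{AB})(x_B[0]-x_A[0])=0$, contrary to the hypotheses.
\hfill$\blacksquare$

The expressions in (\ref{eq:exceptions}) are $|N_A|+|N_B|-1$ distinct linear forms in $\mathbf{x}[0]$. They take distinct values off finitely many hyperplanes, so the bound in Theorem~\ref{thm:privacy} is attained for every graph and every adjacent pair.

\section{Extensions to Other Consensus}\label{sec:extensions}

\subsection{Weighted Average Consensus}

To compute an average with weights $w_i>0$, node $i$ replaces $\varepsilon$ by $\varepsilon/w_i$ in (\ref{eq:update}).

\begin{corollary}
Theorem~\ref{thm:privacy} holds for the weighted update, with unrestricted real factors at $k=0$ and any fixed admissible range afterward.
\end{corollary}

\textit{Proof}: The conserved quantity is now $\sum_i w_ix_i[k]$, so start Bob at $x_B[0]+(w_A/w_B)(x_A[0]-s)$. Up to sign, the differences across the edges touching Alice or Bob have slopes $1$, $w_A/w_B$, or $1+w_A/w_B$ in $s$, all nonzero. Steps 1--3 apply with coefficient $\varepsilon/w_A$ in step 2 and the weighted sum in step 3.
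\hfill$\blacksquare$

\subsection{Maximum and Minimum Consensus}

The maximum and minimum rules of \cite[Sec.~VI]{RGW} keep the factors in a positive interval $[a_{\min},a_{\max}]$ even at $k=0$. Theorem~\ref{thm:privacy} does not extend to them. Indeed, if Eve receives the first message $m$ from Alice, then (\ref{eq:message}) places $x_A[0]$ between $x_E[0]+m/a_{\max}$ and $x_E[0]+m/a_{\min}$.

\section{Discussions and Conclusions}\label{sec:conclusion}

The privacy theorem of Ruan, Gao, and Wang follows from two properties of their protocol: a first message between nodes with different states can take any real value, and the sum of the states is conserved. Using these properties directly removes the weight formulas and handles all graphs and all coalitions avoiding Alice and Bob at once.

The scope of the model is the same as in the original proof. The theorem does not assert that the adversary's observations have the same distribution under different inputs, a stronger property obtained for other protocols in \cite{GKC,GW22}. It also does not cover leakage caused by finite-precision implementation or by nodes that deviate from the protocol.

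\end{document}
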